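# Simulating Probabilistic Lower Bounds in Possibilistic Logic: Size versus Precision

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The absurd interpretation that makes possibilistic logic tolerant to partial inconsistency is added to Nilsson's probabilistic logic. The two logics are then compared on finite propositional bases of unconditional lower bounds. A possibilistic base simulates a probabilistic one with loss λ if its answer to every query, read through a monotone scale, lies between the probabilistic answer and the one obtained after dividing the odds of the premises by λ. The worst case is studied for bases with m ≥ 2 uncertain premises. Necessity-valued formulas alone achieve no finite loss. The best loss is of order m² if the premises are only reweighted, and exactly m − 1 if their conjunctions may be used. With arbitrary formulas and λ ≥ 2, the number of formulas needed is $2^{\Theta(m/\lambda+\log m)}$. This last result also holds for Nilsson's original semantics on probabilistically consistent bases.

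## 1 INTRODUCTION

The logic of Lang, Dubois and Prade (1991) attaches lower bounds of possibility or of necessity to classical formulas. Both kinds of bounds lie on a single scale, and an absurd interpretation, which satisfies everything, turns inconsistency into a degree on this scale. These authors note that their semantics resembles that of Nilsson (1986), but conclude that the two logics are far apart, since one compares weights and the other adds them. The absurd interpretation makes sense in both, so the distance between them can be measured. How closely can a possibilistic base reproduce all the conclusions of a probabilistic one, and how large must it be?

This paper answers the question for propositional bases of unconditional lower bounds. The error, called the *loss*, is a factor on the odds of the premises. For m ≥ 2 uncertain premises, the worst case is as follows.

| Formulas allowed in the possibilistic base | Result |
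|---|---|
| any, but only necessity-valued | no finite loss |
| the premises, with new weights | best loss between ⌊m²/4⌋ and (m−1)(2m−1) |
| conjunctions of premises | best loss exactly m − 1 |
| any | loss λ ≥ 2 takes $2^{\Theta(m/\lambda+\log m)}$ formulas |

The last line is the main result. It shows that the best loss attainable with polynomially many formulas is of order m/log m. None of the bounds depends on the number of atoms or on how close the weights are to 0 or 1.

The usual bridge between the two theories goes through infinitesimal probabilities (Spohn, 1988), whereas the probabilities here are arbitrary. Dubois and Prade (1990) approximate a belief function by a single possibility distribution. Kuželka et al. (2015) encode the most probable worlds of a Markov logic network by necessity-valued formulas. Every monotone set function can be represented by a family of possibility or necessity measures (Dubois et al., 2015), so the issue is the size of a simulation rather than its existence. On the probabilistic side we use the linear programming formulation of Hailperin (1965) and its dual (Adams and Levine, 1975). We know of no earlier bounds of the above kind for Nilsson's bases.

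Section 2 presents the two semantics. Section 3 establishes the first three lines of the table, and Section 4 the last one. The longest proof is in the Annex.

## 2 ONE LANGUAGE AND TWO SEMANTICS

### 2.1 LANGUAGE

Let Ω be the set of interpretations of a finite propositional language. Let $\Omega_\bot=\Omega\cup\{\omega_\bot\}$, where $\omega_\bot$ satisfies every formula. We identify the valuation (Π β) with the number β/2, and (N α), α > 0, with (1+α)/2. This is an increasing bijection from the valuations onto [0,1]. It is the scale of the average of Π and N, called credibility by Liu and Liu (2002).

A *base* $\mathcal F$ is a finite set of pairs $(\varphi_i,p_i)$ with $p_i\in[0,1]$. Pairs of weight 0 are discarded, and (⊤, 1) is always included. Formulas of weight 1 are *certain*, and κ denotes their conjunction. The others are *uncertain*. They are indexed by [m] = {1,…,m}, and m is the *size* of the base. For T ⊆ [m] we write

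$$\delta_i=1-p_i,\qquad \delta(T)=\sum_{i\in T}\delta_i,\qquad \varphi_T=\bigwedge_{i\in T}\varphi_i .$$

For λ ≥ 1, dividing the odds of p by λ gives

$$p{\downarrow}\lambda=\frac{p}{p+\lambda(1-p)} .$$

The base $\mathcal F{\downarrow}\lambda$ is obtained by doing so to every weight. Certain formulas are unchanged, and $(p{\downarrow}\lambda){\downarrow}\mu=p{\downarrow}(\lambda\mu)$. Logarithms are in base 2, and max ∅ = 0.

### 2.2 POSSIBILISTIC SEMANTICS

A distribution $\pi:\Omega_\bot\to[0,1]$ with maximum 1 induces

$$\Pi(\varphi)=\max\{\pi(\omega):\omega\models\varphi\},\qquad N(\varphi)=1-\max\{\pi(\omega):\omega\not\models\varphi\}.$$

It satisfies (φ (Π β)) if Π(φ) ≥ β, and (φ (N α)) if N(φ) ≥ α. Let $\mathrm{Val}_\Pi(\mathcal F,\psi)$ be the greatest weight with which ψ is satisfied by all distributions satisfying $\mathcal F$.

The *support* of a pair $(\varphi_j,p_j)$ of $\mathcal F$, certain or not, is

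$$\chi_j=\varphi_j\wedge\bigwedge\{\varphi_i : p_i\ge p_j,\ p_i+p_j>1\}.$$

The following restates results of Lang et al. (1991) and Hollunder (1994).

**Proposition 1:** $\mathrm{Val}_\Pi(\mathcal F,\psi)=\max\{p_j:\chi_j\models\psi\}$.

*Proof:* Each support is entailed with weight $p_j$. For $p_j>1/2$, this is the minimum rule for N. For $p_j\le1/2$, some model of $\varphi_j$ in $\Omega_\bot$ has possibility at least $2p_j$, and it cannot falsify a formula with $p_i+p_j>1$.

Conversely, let t < 1 be the right-hand side. For each $p_j>t$ choose $\omega_j\in\Omega$ satisfying $\chi_j\wedge\neg\psi$. One of these, say $\omega_0$, satisfies all formulas of weight above max(t, 1/2).

- If t > 1/2, put $\pi(\omega_\bot)=1$ and $\pi(\omega_0)=2-2t$.
- If t ≤ 1/2, put $\pi(\omega_\bot)=2t$, $\pi(\omega_0)=1$, and $\pi(\omega_j)=2p_j$ for $t<p_j\le1/2$, keeping the largest value when interpretations coincide.

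Let π vanish elsewhere. It satisfies $\mathcal F$, and satisfies ψ with no weight above t. ∎

### 2.3 PROBABILISTIC SEMANTICS

For a probability distribution P on $\Omega_\bot$, let P(φ) be the mass of the models of φ, including $\omega_\bot$. The absurd mass plays a role like that of the mass of the empty set in Smets (1992). P is a *model* of $\mathcal F$ if $P(\varphi_i)\ge p_i$ for every pair of $\mathcal F$. We put

$$\mathrm{Val}_P(\mathcal F,\psi)=\min\{P(\psi): P\text{ is a model of }\mathcal F\}.$$

The *inconsistency degree* is $\mathrm{Val}_P(\mathcal F,\bot)$. It is 0 exactly when $\mathcal F$ is consistent in Nilsson's sense. In both logics,

$$\mathrm{Val}(\mathcal F\cup\{(\xi,1)\},\psi)=\mathrm{Val}(\mathcal F,\neg\xi\vee\psi).\tag{1}$$

For $\mathrm{Val}_\Pi$ this follows from Proposition 1. For $\mathrm{Val}_P$ it follows by moving to $\omega_\bot$ the mass of the interpretations falsifying ξ.

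N.B.: If the formulas of $\mathcal F$ have a common classical model, the absurd mass can be moved to it, and $\mathrm{Val}_P$ is Nilsson's lower probability. Otherwise $\mathrm{Val}_P$ may be smaller, even when $\mathcal F$ is probabilistically consistent.

### 2.4 SIMULATION

Since possibilistic weights are ordinal, we allow them to be recalibrated. A base $\mathcal G$ *simulates $\mathcal F$ with loss* λ if there is a non-decreasing map ρ : [0,1] → [0,1], called the *reading*, such that

$$\mathrm{Val}_P(\mathcal F{\downarrow}\lambda,\psi)\ \le\ \rho(\mathrm{Val}_\Pi(\mathcal G,\psi))\ \le\ \mathrm{Val}_P(\mathcal F,\psi)$$

for every ψ in the language of $\mathcal F$. Both $\mathcal G$ and ρ may depend on $\mathcal F$. By (1), a simulation remains valid when the same certain facts are added to both bases. In particular it tracks the inconsistency that these facts create.

Given a set Φ of formulas, let $\mathcal G(\Phi)$ consist of the certain formulas of $\mathcal F$ and the possibility-valued formulas $(\xi\ (\Pi\ \mathrm{Val}_P(\mathcal F,\xi)))$, ξ ∈ Φ. With ρ(w) = min(2w, 1), Proposition 1 gives

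$$\rho(\mathrm{Val}_\Pi(\mathcal G(\Phi),\psi))=\max\{\mathrm{Val}_P(\mathcal F,\xi):\xi\in\Phi\cup\{\top\},\ \kappa\wedge\xi\models\psi\}\le \mathrm{Val}_P(\mathcal F,\psi).\tag{2}$$

For such bases, only the left inequality of the definition has to be checked.

## 3 SIMULATION BY RESTRICTED BASES

### 3.1 A FAMILY OF TEST BASES

From now on m ≥ 2. For an integer 1 ≤ r < m, let $\mathcal F_r$ consist of m atoms $z_1,\dots,z_m$, each of weight r/(r+1). In $\mathcal F_r{\downarrow}\lambda$ these weights become r/(r+λ).

**Proposition 2:** Let $\mathcal G$ simulate $\mathcal F_r$ with loss λ. Call a support of $\mathcal G$ *active* if its weight has a positive reading. Then:

(i) an active support entails at most r of the atoms;

(ii) if $\mathrm{Val}_P(\mathcal F_r{\downarrow}\lambda,\psi)>0$, some active support entails ψ;

(iii) if no active support entails that at least two among k given atoms are true, then λ ≥ r(k−1).

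*Proof:* (i) The conjunction of r+1 atoms has probability 0 in some model of $\mathcal F_r$: falsify one of them, chosen uniformly, and make all other atoms true.

(ii) Since $\mathrm{Val}_P(\mathcal F_r,\bot)=0$, we have ρ(0) = 0. Now apply Proposition 1.

(iii) By (ii), some model of $\mathcal F_r{\downarrow}\lambda$ makes the k atoms mutually exclusive. Hence kr/(r+λ) ≤ 1. ∎

**Corollary:** No base of necessity-valued formulas simulates $\mathcal F_1$ with finite loss.

Indeed, the supports of such a base form a chain. By (ii) the strongest active one would entail every atom, contrary to (i).

### 3.2 CONJUNCTIONS

Lang et al. (1991) suggest coloring Π valuations so that several clauses can refer to the same interpretation. This amounts to using possibility-valued conjunctions. Their natural probabilistic counterpart is Boole's bound

$$B(\mathcal F,\psi)=\max\{1-\delta(T):\ \delta(T)<1,\ \kappa\wedge\varphi_T\models\psi\}.$$

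We prove a converse to this bound by a random ordering. The idea comes from the usual proof of the Caro–Wei theorem (Alon and Spencer, 1992; see also Kelly and Postle, 2018), but the ordering here is not uniform.

**Proposition 3:** Let $c,\delta_1,\dots,\delta_n>0$, n ≥ 1. There is a random set T ⊆ [n], always satisfying δ(T) < c, such that

$$\Pr(i\in T)\ge\frac{c-\delta_i}{c-\delta_i+(n-1)\delta_i}\qquad\text{whenever }\delta_i<c .$$

*Proof:* Draw j with probability proportional to $1/\delta_j$. If $\delta_j\ge c$, stop. Otherwise put j in T, and continue with the remaining indices and with $c-\delta_j$ in place of c.

We use induction on n, the case n = 1 being clear. Let $u=c-\delta_i>0$ and $d=u+(n-1)\delta_i$. If i is drawn first, it belongs to T. If j ≠ i is drawn first, then i belongs to T with probability at least $(u-\delta_j)/d$. This is trivial for $\delta_j\ge u$, and follows from the induction hypothesis otherwise. Therefore

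$$\Big(\sum_j\frac1{\delta_j}\Big)\Big(\Pr(i\in T)-\frac ud\Big)\ \ge\ \frac1{\delta_i}\Big(1-\frac ud\Big)-\sum_{j\ne i}\frac1{\delta_j}\cdot\frac{\delta_j}{d}=0.\qquad∎$$

**Proposition 4:** For every base of size m and every ψ,

$$\mathrm{Val}_P(\mathcal F{\downarrow}(m-1),\psi)\le B(\mathcal F,\psi)\le \mathrm{Val}_P(\mathcal F,\psi).$$

Hence $\mathcal F$ is simulated with loss m − 1 by a base of conjunctions of its formulas. For $\mathcal F_1$, no such base has a smaller loss.

*Proof:* The second inequality is the union bound. For the first, let $t=B(\mathcal F,\psi)<1$ and c = 1 − t. Whenever δ(T) < c, the formula $\kappa\wedge\varphi_T\wedge\neg\psi$ has a model $\omega_T\in\Omega$. Give mass t to $\omega_\bot$, and spread mass c over the $\omega_T$ according to Proposition 3. Then P(ψ) = t. If $\delta_i<c$, then

$$1-P(\varphi_i)\le\frac{c\,(m-1)\delta_i}{c+(m-2)\delta_i}\le\frac{(m-1)\delta_i}{1+(m-2)\delta_i}=1-p_i{\downarrow}(m-1).$$

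If $\delta_i\ge c$, then $P(\varphi_i)\ge t\ge p_i$. So P is a model of $\mathcal F{\downarrow}(m-1)$.

By (2), the base $\mathcal G(\{\varphi_T:T\subseteq[m]\})$ is a simulation with loss m − 1. Finally, in a base of conjunctions simulating $\mathcal F_1$, each active support is a conjunction of at most one atom. Proposition 2(iii) with k = m gives λ ≥ m − 1. ∎

### 3.3 REWEIGHTING

We now compare the two semantics on the same formulas.

**Proposition 5:** For every base of size m and every ψ,

$$\mathrm{Val}_P(\mathcal F{\downarrow}(m-1),\psi)\le \mathrm{Val}_\Pi(\mathcal F,\psi),\qquad \mathrm{Val}_\Pi(\mathcal F{\downarrow}(2m-1),\psi)\le \mathrm{Val}_P(\mathcal F,\psi).$$

Neither constant can be lowered.

*Proof:*

(i) Let $\kappa\wedge\varphi_T\models\psi$ with δ(T) < 1. If T is empty, then $\mathrm{Val}_\Pi(\mathcal F,\psi)=1$. Otherwise let j have least weight in T. Every other i ∈ T has $p_i+p_j>1$, so $\chi_j\models\psi$. Moreover $p_j\ge1-\delta(T)$. Thus $B\le\mathrm{Val}_\Pi$, and Proposition 4 gives the first inequality.

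(ii) Let $q_i=p_i{\downarrow}(2m-1)$, so that $\delta_i=(1-q_i)/(1+2(m-1)q_i)$. Let q be the left-hand side of the second inequality. The cases q = 0 and q = 1 are immediate. Otherwise $q=q_j$ for a support $\kappa\wedge\varphi_T$ of $\mathcal F{\downarrow}(2m-1)$ entailing ψ. It suffices to show that δ(T) ≤ 1 − q. Put E = 1 + 2(m−1)q.

If q ≥ 1/2, then E ≥ m and $\delta_i\le(1-q)/E$ for all i ∈ T, which gives the claim. If q < 1/2, every i ∈ T other than j has $q_i>1-q$, whence $\delta_i\le q/E$. Then

$$\delta(T)\le\frac{1-q+(m-1)q}{E}\le 1-q .$$

(iii) For the first constant, take $\mathcal F_1$ and let ψ say that at least two atoms are true. Then $\mathrm{Val}_\Pi(\mathcal F_1,\psi)=0$, whereas $\mathrm{Val}_P(\mathcal F_1{\downarrow}\lambda,\psi)=0$ requires m/(1+λ) ≤ 1.

For the second, let $\mathcal F{\downarrow}\lambda$ consist of m atoms of weight 1/2 + ε, and let ψ be their conjunction. As ε → 0, the two sides tend to 1/2 and max(0, 1 − m/(1+λ)). This forces λ ≥ 2m − 1. ∎

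**Corollary:** Every base of size m is simulated with loss (m−1)(2m−1) by a reweighting of its own formulas. For $\mathcal F_{\lfloor m/2\rfloor}$, every reweighting has loss at least ⌊m²/4⌋.

*Proof:* For the first claim, take $\mathcal F{\downarrow}(2m-1)$ with the identity reading. For the second, put r = ⌊m/2⌋ and number the atoms by decreasing new weight. A support consists of an initial segment and at most one further atom. An active support has at most r atoms, so it contains at most one of $z_r,\dots,z_m$. Proposition 2(iii) gives λ ≥ r(m−r). ∎

### 3.4 ILLUSTRATIVE EXAMPLE

Three reports a, b, c each have probability at least 0.8. We then learn for certain that at most one is true. By (1), the resulting inconsistency degree is the value of ψ = "at least two reports are true".

Every model satisfies 3P(ψ) + (1 − P(ψ)) ≥ 2.4, and equality is attainable, so this degree is 0.7. Conjunctions give only B = 0.6. Halving the odds lowers the weights to 2/3 and the degree to 0.5, in agreement with Proposition 4. To recover 0.7 one adds the disjunctive formula (ψ (Π 0.7)). The next section determines how many such formulas are needed in general.

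## 4 SIZE VERSUS LOSS

Let K(m, λ) be the least K such that every base of size m is simulated with loss λ by a base of size at most K.

**Proposition 6** *Lower bound*: Every base simulating $\mathcal F_r$ with loss λ has size at least $(m/r)^{\lceil r/\lambda\rceil}$, even if it uses additional atoms.

*Proof:* Let k = ⌈r/λ⌉, so that kλ/(r+λ) < 1. By the union bound, every conjunction of k atoms has a positive value in $\mathcal F_r{\downarrow}\lambda$. It is therefore entailed by an active support. One active support entails at most $\binom rk$ of these conjunctions, so at least $\binom mk/\binom rk\ge(m/r)^k>1$ supports are needed. The common support of the certain formulas follows from every other support, and can be left out of this count. ∎

The matching upper bound rests on a statement about random sets. We identify T ⊆ [m] with its indicator vector x. A *gamble* is an affine function $g(x)=a_0+\sum_ia_ix_i$ with $a_1,\dots,a_m\ge0$. A random set T is *admissible* for p if $\Pr(i\in T)\ge p_i$ for all i.

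**Proposition 7:** There is an absolute constant C with the following property. Let m ≥ 2, λ ≥ 2, $p\in(0,1)^m$, $q_i=p_i{\downarrow}\lambda$, and $M=2^{C(m/\lambda+\log m)}$. There is a collection $\mathcal A$ of at most M families of subsets of [m], each with at most M minimal members, such that for every gamble g with g(q) > 0, some $A\in\mathcal A$ satisfies:

(i) g(T) > 0 for all T ∈ A;

(ii) $\mathbb E[g(T)\,\mathbf 1_{T\in A}]\ge g(q)$ for every random set T admissible for p.

The proof is given in the Annex.

**Proposition 8** *Size of simulations*: Uniformly for m ≥ 2 and λ ≥ 2,

$$\log K(m,\lambda)=\Theta\Big(\frac m\lambda+\log m\Big).$$

The same holds if $\mathrm{Val}_P$ is replaced by Nilsson's lower probability and only probabilistically consistent bases are simulated.

*Proof:* Proposition 6, with r = 1 and r = ⌊m/2⌋, gives $\log K\ge\max(\log m,\ m/(3\lambda))$.

For the upper bound, let $\xi_A$ be the disjunction of the $\varphi_T$ over the minimal members T of A, and let $\Phi=\{\xi_A:A\in\mathcal A\}$. Suppose that $v=\mathrm{Val}_P(\mathcal F{\downarrow}\lambda,\psi)>0$. This is the value of a linear program in the masses of the models ω of κ. Put $T_\omega=\{i\in[m]:\omega\models\varphi_i\}$. By duality there is a gamble g with g(q) = v such that, for all these ω,

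$$g(T_\omega)\le1\ \text{ if }\omega\models\psi,\qquad g(T_\omega)\le0\ \text{ otherwise.}$$

Take A from Proposition 7. If $\omega\models\kappa\wedge\xi_A$, then $T_\omega$ contains a member of A, so $g(T_\omega)>0$ and ω ⊨ ψ. Moreover $T_\omega$ is admissible under any model P of $\mathcal F$, so

$$P(\xi_A)\ge\Pr(T_\omega\in A)\ge\mathbb E[g(T_\omega)\mathbf 1_{T_\omega\in A}]\ge v .$$

By (2), $\mathcal G(\Phi)$ simulates $\mathcal F$ with loss λ.

If $\mathcal F$ is probabilistically consistent, the program remains feasible without $\omega_\bot$, and the same argument applies to Nilsson's semantics. The lower bound also carries over, since the two semantics agree on $\mathcal F_r$ and $\mathcal F_r{\downarrow}\lambda$. ∎

**Corollary:** For losses λ(m) ≥ 2, K(m, λ(m)) is polynomially bounded if and only if λ(m) = Ω(m/log m).

N.B.: The upper bound does not hide its cost in long formulas, since each $\xi_A$ is a disjunction of at most M conjunctions of premises.

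## CONCLUSION

Once both logics have an absurd interpretation, their answers on a base of unconditional lower bounds differ by a factor on the odds that depends only on the number of uncertain premises. Possibility-valued formulas are indispensable for this. Together with certain formulas, they also attain the optimal trade-off between size and loss, up to a constant in the exponent.

We have not optimized that constant, which is large, nor studied the time needed to build a simulation. The order of log K(m, λ) as λ tends to 1 is not determined here. Another open issue is the extension to bounds on conditional probabilities.

## Annex: Proposition 7

We associate a family A with each gamble, and then count the families that can arise.

Gambles are non-decreasing, so a collection that works for λ works for all larger losses. We may thus assume λ ≤ m. If λ < 1024, we lower it to 2. Otherwise we lower it, by a factor less than 2, to the form λ = 32ℓ with $\ell=2^h\ge32$.

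In each case we fix a partition [m] = I ∪ J, independent of g, and write

$$g(x)=c+\sum_{j\in J}a_jx_j-\sum_{i\in I}a_i(1-x_i),\qquad S_J=\sum_{j\in J}a_jq_j,\qquad S_I=\sum_{i\in I}a_i(1-q_i).$$

Thus $g(q)=c+S_J-S_I$. Put $S=S_J+S_I$. If S = 0, then g is a positive constant and the family of all subsets works. So assume S > 0. All expectations refer to an arbitrary admissible T.

***Case (i): λ = 2***

Let $J=\{j:q_j\le1/2\}$ and $\varepsilon_i=\min(q_i,1-q_i)$. We have

$$p_i-q_i=\frac{q_i(1-q_i)}{1+q_i}\ge\frac{\varepsilon_i}3 .$$

Put η = S/(4m). Keeping c fixed, round each $a_i\varepsilon_i$ to a multiple of η, downwards in J and upwards in I. The resulting gamble $\tilde g$ satisfies $\tilde g\le g$ on all sets, and

$$\tilde g(p)\ge\tilde g(q)+\frac{S-m\eta}{3}\ge g(q)-m\eta+\frac{S-m\eta}3=g(q).$$

Let $A=\{T:\tilde g(T)>0\}$. Then g > 0 on A, and $\mathbb E[g\mathbf 1_A]\ge\mathbb E[\tilde g]\ge\tilde g(p)\ge g(q)$.

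The m integer multipliers of η have sum at most 5m, so they can be chosen in at most $2^{6m}$ ways. For each choice, varying c/η gives at most $2^m$ non-empty families. There are thus at most $2^{7m}$ families, each with at most $2^m$ members. ∎

***Case (ii): λ = 32ℓ, $\ell=2^h\ge32$, λ ≤ m***

*Step 1: Blocks.* This step does not depend on g. Class 0 consists of the indices with $\delta_i>1/4$. For k ≥ 1, class k consists of those with $2^{-k-2}<\delta_i\le2^{-k-1}$. Let J be the union of classes 0,…,h, and I the union of the others.

For k ≤ h, cut class k into consecutively numbered blocks of size $2^k$, the last possibly smaller. For such a block B put $e_B=1-\delta(B)$. If j ∈ B, then $e_B\ge p_j/2$, since $e_B=p_j$ for k = 0 and $e_B\ge1/2$ otherwise. Hence

$$q_j\le\frac{p_j}{\lambda\delta_j}\le\frac{2e_B\,2^{k+2}}{32\,\ell}=\frac14\,2^{k-h}e_B.\tag{a}$$

For y ∈ {0,…,ℓ−1}, let $\mathcal B_y$ contain, from each class k ≤ h, the blocks whose number is congruent to y modulo $2^{h-k}$. A block of class k belongs to a fraction $2^{k-h}$ of the $\mathcal B_y$. A class with $m_k$ elements contributes at most $\lceil m_k/\ell\rceil$ blocks to each $\mathcal B_y$.

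Put s = ℓ/32. Cut each class k > h into full blocks of size s and a remainder of fewer than s indices. Let $\mathcal B'$ be the set of full blocks, and R the union of the remainders. List R as $i_1,i_2,\dots$ by increasing δ, and let $R_t$ be the set of its first t elements.

For i ∈ I, put $\gamma_i=\delta(B)$ if $i\in B\in\mathcal B'$, and $\gamma_i=\delta(R_t)$ if $i=i_t$. If i is in class k, then in both cases

$$\gamma_i\le s\sum_{k'\ge k}2^{-k'-1}\le4s\delta_i=\ell\delta_i/8.$$

Also $\lambda\delta_i\le8$, so $1-q_i\ge\lambda\delta_i/9\ge3\ell\delta_i$. Therefore

$$\gamma_i\le(1-q_i)/24.\tag{b}$$

Finally, for every y, $|\mathcal B_y|+|\mathcal B'|$ is at most

$$n=\lfloor m/s\rfloor+h+1=O(m/\lambda+\log m).$$

*Step 2: Rounding on the blocks.* Write $a(B)=\sum_{i\in B}a_i$, and let $X_B$ be the indicator of B ⊆ T. By (a), the average over y of $\sum_{B\in\mathcal B_y}a(B)e_B$ is at least $4S_J$. So we can fix y and numbers $0\le b_B\le a(B)$ with $\sum_{B\in\mathcal B_y}b_Be_B=4S_J$. Put

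$$n_1=|\mathcal B_y|,\quad n_2=|\mathcal B'|,\quad \eta=\frac S{18n},\quad W_1=\sum_{i\in I\setminus R}a_i\gamma_i,\quad W_2=\sum_{i\in R}a_i\gamma_i .$$

By (b), $W_1+W_2\le S_I/24$. Let $k_B=\lfloor b_Be_B/\eta\rfloor$ for $B\in\mathcal B_y$, and $k_B=\lceil a(B)\delta(B)/\eta\rceil$ for $B\in\mathcal B'$. Define

$$\Gamma=\eta\sum_{B\in\mathcal B_y}\frac{k_B}{e_B}X_B,\qquad \Lambda=\eta\sum_{B\in\mathcal B'}\frac{k_B}{\delta(B)}(1-X_B),\qquad H=\sum_{i\in R}a_i(1-x_i).$$

Then g ≥ c + Γ − Λ − H on all sets. The union bound gives

$$\mathbb E\,\Gamma\ge4S_J-n_1\eta,\qquad\mathbb E\,\Lambda\le W_1+n_2\eta,\qquad\mathbb E\,H\le W_2.\tag{c}$$

*Step 3: The remainder.* R may have many more than n elements, so its coefficients cannot be rounded one by one. We record instead one initial segment of R for each order of magnitude of Γ.

Put $\sigma_t=\sum_{u>t}a_{i_u}$. For θ ≥ 0, let t(θ) be the least t with $\sigma_t\le\theta$. If $R_{t(\theta)}\subseteq T$, then H ≤ θ. We have

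$$W_2=\sum_u\delta_{i_u}\sigma_{u-1},\qquad \delta(R_{t(\theta)})=\sum_{u:\ \sigma_{u-1}>\theta}\delta_{i_u}.$$

It follows, by summing a geometric series for the second inequality, that

$$\theta\,\delta(R_{t(\theta)})\le W_2,\qquad \sum_{\theta\in\{\eta2^d\,:\,d\in\mathbb Z\}}\theta\,\delta(R_{t(\theta)})\le2W_2.\tag{d}$$

When Γ(T) > 0, let θ(T) be the number $\eta2^d$ such that 2θ(T) ≤ Γ(T) < 4θ(T). Let D be the set of these numbers.

We claim that $|D|\le2n_1$, by a classical observation on subset sums. Sort the $n_1$ coefficients of Γ increasingly, with partial sums $\Sigma_0=0,\Sigma_1,\dots,\Sigma_{n_1}$. A subset sum in $(\Sigma_{k-1},\Sigma_k]$ must use a coefficient of rank at least k. It is thus at least $\Sigma_k-\Sigma_{k-1}$ and greater than $\Sigma_{k-1}$, so it lies in $[\Sigma_k/2,\Sigma_k]$. Each of these $n_1$ intervals contributes at most two elements to D.

For θ ∈ D, put $k_\theta=\lceil\theta\,\delta(R_{t(\theta)})/\eta\rceil$. Let t′(θ) be the largest t ≤ |R| with $\theta\,\delta(R_t)\le k_\theta\eta$. Then t′(θ) ≥ t(θ), and by (d),

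$$\sum_{\theta\in D}\theta\,\delta(R_{t'(\theta)})\le\eta\sum_{\theta\in D}k_\theta\le2W_2+2n_1\eta.\tag{e}$$

*Step 4: The family A.* Let $c^+$ and $c^-$ be the positive and negative parts of c. Since g(q) > 0, we have $c^-\le S_J$. Put $Z=c^++\Gamma$ and $t_0=t(c^+/2)$. Let A consist of the sets T satisfying both conditions:

(A1) $Z>2(c^-+\Lambda)$;

(A2) either $R_{t_0}\subseteq T$, or Γ(T) > 0 and $R_{t'(\theta(T))}\subseteq T$.

Condition (A2) implies H ≤ Z/2. Hence $g\ge Z-c^--\Lambda-H>0$ on A, which is property (i).

If (A1) fails, then $Z\le2(c^-+\Lambda)$. If (A2) fails, then Z ≤ Y, where

$$Y=c^+\,\mathbf 1_{R_{t_0}\not\subseteq T}+\sum_{\theta\in D}4\theta\,\mathbf 1_{R_{t'(\theta)}\not\subseteq T}.$$

Consequently, on all sets,

$$g\,\mathbf 1_A\ \ge\ Z\,\mathbf 1_A-c^--\Lambda-H\ \ge\ Z-3c^--3\Lambda-H-Y .$$

By (d) and (e), $\mathbb E\,Y\le10W_2+8n_1\eta$. Using (c), we obtain

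$$\begin{aligned}\mathbb E[g\mathbf 1_A]&\ge c-2c^-+4S_J-3W_1-11W_2-(9n_1+3n_2)\eta\\&\ge c+2S_J-\tfrac12S_I-\tfrac12S\\&\ge c+S_J-S_I=g(q).\end{aligned}$$

This is property (ii).

*Step 5: Counting.* List the integers $k_B$, and then the $k_\theta$ by increasing θ. There are at most 3n of them, and their sum is at most

$$\frac{4S_J+W_1+2W_2}{\eta}+n_2+2n_1\le\frac{4S}\eta+2n=74n .$$

After padding with zeros, there are at most $\binom{77n}{3n}\le2^{77n}$ such lists.

The index y and the list determine Γ/η, Λ/η, θ(T)/η and t′(θ(T)), whatever the value of η. Condition (A2) then depends only on $t_0$, which has at most m + 1 values. Condition (A1) is a threshold on (2Λ − Γ)/η, a function with at most $2^n$ values. So the number of families is at most

$$\ell\,(m+1)\,(2^n+1)\,2^{77n}=2^{O(m/\lambda+\log m)} .$$

Finally, a minimal member of A is a union of blocks from $\mathcal B_y\cup\mathcal B'$ together with the shortest initial segment of R that (A2) requires for these blocks. Hence A has at most $2^n$ minimal members. ∎
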